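# Cascading Bandits with Noisy Observations: A Polynomial-Time Algorithm and Tight Regret Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the cascading bandit of Kaluguri and Karamchandani, in which a learner orders $K$ out of $L$ arms, pays position-dependent costs, and sees each arm through a noisy channel. For general channels, their algorithm has regret $O(LK\log T/\Delta_{\min})$ over $T$ rounds and needs $O(2^LLK)$ operations per round when costs are positive. We show that an optimal shortlist can be computed exactly in $O(L^3K^2)$ operations. Using this oracle, we give one anytime algorithm with three guarantees. Its regret is $O\big((L/\Delta_{\min})\log(e+T\Delta_{\min}^2/L)\big)$ at every horizon. On nondegenerate instances, its leading term is $O((L-K)\log T/\Delta_{\min})$. Its worst-case regret is $O(\sqrt{LT})$, with no logarithmic factor. The last two rates match lower bounds up to universal constants, and the last also closes the logarithmic gap in the minimax regret of classical cascading bandits. Finally, we give an explicit instance-by-instance lower bound for general channels.

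## 1. Introduction

In a stochastic multi-armed bandit, a learner must balance gathering information against collecting reward (Lattimore and Szepesvári, 2020). Cascading bandits (Kveton et al., 2015; Combes et al., 2015) pose this problem for ranked lists. A list is scanned until an item is accepted, and nothing is learned about the later items.

Kaluguri and Karamchandani (2026), henceforth KK, add noise and cost to this model. An imperfect judge may reject a good item or accept a bad one, and a success is worth less when it comes late. They show that no per-arm score then determines the best shortlist in general. Their main algorithm, DP-UCB, has regret $O(LK\log T/\Delta_{\min})$ (their Theorem 3) and searches over subsets of arms. They leave open both a scalable algorithm and a tractable lower bound for this regime. In this work, we determine the optimal worst-case regret rates and attain them in polynomial time.

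Variance-aware confidence bounds are known to reduce the dependence on $K$. For noiseless cascades, Vial et al. (2022) prove $\widetilde O(\sqrt{LT})$ regret and an $\Omega(\sqrt{LT})$ lower bound. For probabilistically triggered arms, X. Liu et al. (2022) replace the factor $K$ of Wang and Chen (2017) by $\log K$ under a smoothness condition; they remove it entirely only when there is no triggering. Hu and Ghuge (2026), extending J. Liu et al. (2025), obtain $O(\sqrt{LT}\log^{3/2}(LT))$ for strongly monotone probing problems. Ye et al. (2025) adapt MOSS to semi-bandit and cascading feedback, with bounds that grow polynomially in $K$. Applying the general frameworks to the present model also requires an offline oracle.

The offline problem appears in sponsored search. Without position costs it has a simple dynamic program (Aggarwal et al., 2008; Kempe and Mahdian, 2008; see also Du et al., 2024). For arbitrary position multipliers, Kempe and Mahdian give approximation algorithms. Farina and Gatti (2016) give an exact algorithm that is exponential in $K$, and report that the general problem is conjectured to be hard. We know of no earlier exact polynomial-time algorithm for linearly decreasing multipliers.

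### 1.1 Our Contributions

**Structure of the optimum.** The relative order of two arms in an optimal shortlist is decided by a score evaluated at the position of the arm with the smaller success probability (Theorem 1).

**Algorithm design.** This rule yields an exact $O(L^3K^2)$ oracle, DP-Split (Theorem 2). Our learning algorithm, Split-MOSS, calls it at most once per round.

**Theoretical guarantees.** Theorems 3 and 4 bound the regret, and Theorem 5 shows that the rates in the last row below are optimal. Theorem 6 gives a lower bound for individual instances. The table omits universal constants and lower-order terms.

| | Gap-dependent | Gap-free | Work per round |
|---|---|---|---|
| KK | $LK\log T/\Delta_{\min}$ | not given | $2^LLK$ |
| X. Liu et al., under their condition | $L\log K\log T/\Delta_{\min}$ | $\widetilde O(\sqrt{LT})$ | oracle assumed |
| Hu and Ghuge | not given | $\sqrt{LT}\log^{3/2}(LT)$ | oracle assumed |
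| This paper | $(L-K)\log T/\Delta_{\min}$ | $\sqrt{LT}$ | $L^3K^2$ |

## 2. Problem Formulation

We use the model of KK. Arm $i\in[L]$ has a hidden state $X_i\sim\mathrm{Bernoulli}(\mu_i)$. It emits a binary signal $Y_i$ with false-positive rate $\epsilon_{0,i}$ and false-negative rate $\epsilon_{1,i}$. These pairs are independent across arms and rounds. Observing arm $i$ has three possible outcomes:

- a *success* ($Y_i=X_i=1$), with probability $r_i$;
- a *false stop* ($Y_i=1$, $X_i=0$), with probability $f_i$;
- a *pass* ($Y_i=0$), with probability $g_i$.

Every probability vector $\nu_i=(r_i,f_i,g_i)$ can occur: take $\mu_i=r_i$, $\epsilon_{1,i}=0$ and $\epsilon_{0,i}(1-r_i)=f_i$.

In round $t$ the learner plays a *shortlist* $\pi_t$, an ordered tuple of $K$ distinct arms. It sees their outcomes up to and including the first one that is not a pass. A success at position $m$ earns $w_m=1-m\tau$, where $\tau\in[0,1/K]$ is known. Nothing else earns reward. By convention, $w_{K+1}=0$.

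If $\pi(m)=i$, let $P_i(\pi)=\prod_{k<m}g_{\pi(k)}$ be the probability of reaching $i$, and let $Q_i(\pi)=w_mP_i(\pi)$. Both are zero if $i\notin\pi$. The expected reward is
$$R(\pi)=\sum_iQ_i(\pi)\,r_i. \tag{1}$$
Fix a maximizer $\pi^\star$. Put $\Delta(\pi)=R(\pi^\star)-R(\pi)$ and $\mathcal R(T)=\sum_{t\le T}\Delta(\pi_t)$. Let $\Delta_i$ be the smallest positive gap of a shortlist containing $i$, or $1$ if there is none. Let $\Delta_{\min}=\min_i\Delta_i$.

An instance is *regular* if $\pi^\star$ is unique and $0<g_i<1$ for all $i$. We assume this only where stated. The letter $C$ denotes universal constants.

Finally, set $h_i=1-g_i+1/K\in[1/K,2]$. A round has at most one stop and at most $K$ observations, so every shortlist satisfies
$$\sum_iP_i(\pi)h_i\le2. \tag{2}$$

## 3. Oracle Shortlist Policy

In this section we maximize (1) for arbitrary $r_i\ge0$ and $g_i\in[0,1]$. We may assume $w_K>0$, since otherwise we solve the problem with $K-1$ positions and append any unused arm. The ratios $\lambda_m=w_{m+1}/w_m$ satisfy
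$$1\ge\lambda_1\ge\dots\ge\lambda_K=0. \tag{3}$$
Define the *local score*
$$s_i(m)=\frac{r_i}{1-\lambda_mg_i},$$
and write $j\succ_mz$ if $s_j(m)>s_z(m)$. This is the classical interchange index for the adjacent positions $m$ and $m+1$.

An input is *generic* if all $r_i>0$, all $g_i\in(0,1)$, and the $L$ scores are distinct for each $m\in[K]$. In particular the values $r_i=s_i(K)$ are then distinct. Call $j$ *heavier* than $z$, and $z$ *lighter* than $j$, if $r_j>r_z$.

The relation $j\succ_mz$ means that $(r_j-r_z)+\lambda_m(g_jr_z-g_zr_j)>0$. This expression is affine in $\lambda_m$, so (3) gives
$$r_j>r_z\ \text{ and }\ j\succ_mz\quad\Longrightarrow\quad j\succ_kz\ \text{ for all }k\ge m. \tag{4}$$

**Theorem 1 (Splitting rule).** *Let $\pi$ be optimal for a generic input, and let $z=\pi(m)$. An arm $j\in[L]$ heavier than $z$ appears before $z$ in $\pi$ if and only if $j\succ_mz$.*

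*Proof sketch.* Take a violating pair at minimum distance. By (4), all arms between the two are heavier than $z$, so minimality fixes how their scores compare with that of $z$. These comparisons and (3) show that exchanging the pair increases the reward. Appendix A gives the full proof. ∎

### 3.1 Dynamic-Programming Subroutine

Once the lightest arm is placed, Theorem 1 determines the side of every other arm. Splitting at an extreme element in this way is in the spirit of Lawler's (1977) decomposition for total tardiness. The number of subproblems stays polynomial because each is determined by the two arms that bound it and their positions.

Relabel the arms so that $L\succ_K\dots\succ_K1$, and let $\succ_{K+1}$ equal $\succ_K$. Define
$$\mathrm{Pre}(z,m)=\{j>z:j\succ_mz\},\qquad \mathrm{Post}(z,m)=\{j>z:z\succ_mj\}.$$
For a dummy arm $0$, put $\mathrm{Post}(0,0)=\mathrm{Pre}(0,K+1)=[L]$.

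A state $(a,p,b,q)$, with $0\le p<q\le K+1$, asks us to fill positions $p+1,\dots,q-1$ from the *pool*
$$U(a,p,b,q)=\mathrm{Post}(a,p)\cap\mathrm{Pre}(b,q).$$
If $q\le K$, the whole pool must be used.

**Algorithm 1 (DP-Split).** Compute the value $W(a,p,b,q)$ of a state with pool $U$ by memoized recursion.

1. If $p=K$, the value is $0$.
2. Otherwise, if $U=\emptyset$, the value is $0$ when $q=p+1$, and the state is infeasible when $q>p+1$.
3. Otherwise let $z=\min U$, and take the best of the following options whose substates are feasible. If there is none, the state is infeasible.
   - *Place $z$ at a position $m$ with $p<m<q$.* The value is
   $$W(a,p,z,m)+\Big(\prod_{j\in U(a,p,z,m)}g_j\Big)\big(w_mr_z+g_zW(z,m,b,q)\big). \tag{5}$$
   - *If $q=K+1$, discard $z$.* The value is $W(a,p,z,K+1)$.

Return the shortlist found by backtracking from $(0,0,0,K+1)$. For nongeneric inputs, the orders $\succ_m$ are defined by the tie-breaking rule in Appendix B.

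**Theorem 2 (Polynomial-time oracle).** *For every input, DP-Split returns a maximizer of (1) in $O(L^3K^2)$ arithmetic operations and comparisons.*

The proof is in Appendix B. It uses only (3), so it covers every nonincreasing log-concave sequence of position weights.

## 4. Online Schemes & Regret Bounds

### 4.1 From Oracle to Algorithm: Split-MOSS

Before round $t$, let $N_i$, $A_i$ and $B_i$ count the observations, successes and false stops of arm $i$. Its *effective count* is
$$M_i=A_i+B_i+N_i/K.$$
The total effective count grows by at most $2$ per round, whatever $K$ is. We therefore let $M_i$ play the role of the number of pulls in MOSS (Audibert and Bubeck, 2009; for an anytime version, Degenne and Perchet, 2016). Put
$$\Lambda(x)=\log(e+x),\qquad \ell_j(t)=40\cdot4^j\,\Lambda(4^{-j}t/L)\quad(j=0,1,\dots).$$

**Algorithm 2 (Split-MOSS).** In round $t$, call arm $i$ *deficient* if $M_i<\ell_0(t)$.

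1. *Forced round.* If there are deficient arms, play a shortlist that begins with as many of them as fit.
2. *Optimistic round.* Otherwise, give arm $i$ the *level* $j_i=\max\{j:M_i\ge\ell_j(t)\}$. Set $\eta_i=2^{-j_i}$, $b_i=\eta_iM_i/N_i$, and
$$\bar r_i=\min\{1,A_i/N_i+b_i\},\qquad \bar f_i=(B_i/N_i-b_i)^+,\qquad \bar g_i=1-\bar r_i-\bar f_i.$$
Play the output of DP-Split on $(\bar r,\bar g)$.

Each triple $(\bar r_i,\bar f_i,\bar g_i)$ is a probability vector, because $\bar f_i>0$ implies $\bar r_i+\bar f_i\le(A_i+B_i)/N_i\le1$.

### 4.2 Regret Bounds

**Theorem 3 (Regret independent of $K$).** *For all $1\le K\le L$, all $\tau\in[0,1/K]$, every instance and every $T\ge1$, Split-MOSS satisfies*
$$\mathbb E[\mathcal R(T)]\le C\sqrt{LT} \tag{6}$$
*and*
$$\mathbb E[\mathcal R(T)]\le\frac{CL}{\Delta_{\min}}+C\sum_{i=1}^L\frac{\log(e+T\Delta_i^2/L)}{\Delta_i}\le\frac{2CL}{\Delta_{\min}}\log\Big(e+\frac{T\Delta_{\min}^2}L\Big). \tag{7}$$

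*Proof sketch.* The regret of an optimistic round is at most a sum of estimation errors weighted by reach probabilities. As in the reverse amortization of Wang and Chen (2017), we ignore errors below a tolerance. Our tolerance for arm $i$ is $\delta h_i$, so by (2) the ignored errors total $O(\delta)$ per round. The remaining errors of each arm sum to $O(\Lambda(\delta^2T/L)/\delta)$, regardless of $h_i$. Appendices C and D give the full proof. ∎

Taking $\tau=0$ and all $f_i=0$ gives the classical cascading bandit. There, (6) matches the $\Omega(\sqrt{LT})$ lower bound that Vial et al. (2022, Theorem 1) prove for integer $L/K\ge4$ and $T\ge L$.

Only arms outside $\pi^\star$ contribute to the leading term. Call a positive vector $(\kappa_a)_{a\notin\pi^\star}$ *admissible* if
$$\sum_{a\notin\pi^\star}Q_a(\pi)\kappa_a\le\Delta(\pi)\quad\text{for all }\pi. \tag{8}$$
Equivalently, $\pi^\star$ still maximizes (1) when each $r_a$ is raised by $\kappa_a$ and $g$ is held fixed. One oracle call checks this.

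**Theorem 4 (Instance-dependent regret).** *On a regular instance, for every admissible $\kappa$, Split-MOSS satisfies*
$$\mathbb E[\mathcal R(T)]\le C\Big(\sum_{a\notin\pi^\star}\frac{h_a}{\kappa_a}+\min\Big\{L,\sum_{a\notin\pi^\star}\frac1{h_a}\Big\}\Big)\log T+O(1), \tag{9}$$
*where $O(1)$ may depend on the instance and $\kappa$ but not on $T$. In particular,*
$$\mathbb E[\mathcal R(T)]\le C\sum_{a\notin\pi^\star}\frac{\log T}{\Delta_a}+O(1)\le\frac{C(L-K)\log T}{\Delta_{\min}}+O(1). \tag{10}$$

The proof is in Appendix D. For $K=L$, it recovers the constant regret proved by KK.

**Remark 1.** The leading term of (9) can be exponentially smaller than that of (10). Suppose all $g_i=1/2$, $r_1>\dots>r_L$ and $\tau<1/K$. Then $\kappa_a=r_K-r_a$ is admissible, whereas $\Delta_a\le2^{1-K}(r_K-r_a)$.

**Remark 2.** Rescaling the weights does not change the algorithm, and the proofs need only $w_1\le1$ and (3). Rescaling to $w_1=1$ improves (6) by a factor $1-\tau$, and the leading term of (10) by $(1-\tau)^2$.

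## 5. Lower Bounds

A policy is *uniformly consistent* if its expected regret is $o(T^\alpha)$ on every instance, for each $\alpha>0$. The proofs for this section are in Appendix E.

**Theorem 5 (Matching lower bounds).** *Let $L\ge2$ and $1\le K\le L$.*

*(a) For every $\tau\in[0,1/K]$, every $T\ge L$ and every policy, some instance has*
$$\mathbb E[\mathcal R(T)]\ge(1-\tau)\sqrt{LT}/120.$$

*(b) Let $K<L$ and $\tau\in[0,1/K)$. For every sufficiently small $\Delta>0$, there is a regular instance with $\Delta_{\min}=\Delta$ on which every uniformly consistent policy has*
$$\liminf_{T\to\infty}\frac{\mathbb E[\mathcal R(T)]}{\log T}\ge\frac{(1-\tau)^2(L-K)}{30\,\Delta}.$$

*In both parts, all false-positive rates can be taken in $(0,1/2)$.*

We next consider an arbitrary regular instance. For $a\notin\pi^\star$, define the *entry margin*
$$\rho_a=\min_{\pi\ni a}\frac{\Delta(\pi)}{Q_a(\pi)}.$$
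This is the increase in $r_a$ at which $a$ enters an optimal shortlist, and it can be found by bisection with DP-Split. Let $I_a$ be the infimum of $\mathrm{KL}(\nu_a,\nu')$ over all laws $\nu'$ that make $\pi^\star$ suboptimal when substituted for $\nu_a$. Put $I_a=\infty$ if there is no such law.

**Theorem 6 (Lower bound for general channels).** *On a regular instance, for every admissible $\kappa$ and every uniformly consistent policy,*
$$\liminf_{T\to\infty}\frac{\mathbb E[\mathcal R(T)]}{\log T}\ge w_K\sum_{a\notin\pi^\star}\frac{\kappa_a}{I_a}\ge\frac{w_K}3\sum_{a\notin\pi^\star:\ \rho_a\le f_a/2}\frac{\kappa_a\min\{r_a,f_a\}}{\rho_a^2}.$$
*The vector $\rho/K$ is always admissible. If $\tau=0$, then $\rho$ itself is admissible.*

For example, let $\tau=0$, and suppose each $a\notin\pi^\star$ has $\min\{r_a,f_a\}\ge c_0>0$ and $\rho_a\le f_a/2$. Theorems 4 and 6 then place the optimal coefficient of $\log T$ between $(c_0/3)\sum_a1/\rho_a$ and $C\sum_a1/\rho_a$. On these instances the entry margins take the place of score gaps.

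## 6. Conclusion

Noisy cascades can be optimized exactly in polynomial time, although they admit no per-arm score. They can also be learned at the optimal minimax and worst-case gap-dependent rates, with no loss for long shortlists.

Our results are theoretical. We have not run experiments, and the constants are large. For $\tau>0$ we do not know whether a constant multiple of $\rho$ is always admissible, and Theorems 4 and 6 need not match on individual instances. The complexity of the oracle problem for weights that are not log-concave also remains open.

# Appendix

## A. Proof of Theorem 1

Assign position $K+1$ to every unselected arm. Suppose the rule fails. Among violating pairs, with $z=\pi(m)$ and $j$ heavier than $z$, choose one whose positions are closest. Call these positions $p<q$. There are two cases:

- **(A)** $p=m$, arm $j$ has position $q$, and $j\succ_mz$.
- **(B)** $q=m$, arm $j$ has position $p$, and $z\succ_mj$.

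**The arms in between.** Let $y=\pi(k)$ with $p<k<q$, and suppose $y$ is lighter than $z$. By minimality, the rule holds for the pairs $(y,z)$ and $(y,j)$. In case (A) this gives $z\succ_ky\succ_kj$, whereas (4) gives $j\succ_kz$. In case (B) it gives $j\succ_ky\succ_kz$, so (4) gives $j\succ_mz$. Both are contradictions.

Hence every such $y$ is heavier than $z$. By minimality again, $z\succ_my$ in case (A), and $y\succ_mz$ in case (B).

Put $\lambda=\lambda_m$, $c=s_z(m)$ and $e_i=r_i-c(1-\lambda g_i)$. Then $e_i$ has the sign of $s_i(m)-s_z(m)$, and $e_z=0$. So in case (A), $e_j>0$ and $e_{\pi(k)}<0$ for $p<k<q$. In case (B), both signs are reversed.

**The exchange.** For $p<k\le q$, let $G_k=\prod_{p<l<k}g_{\pi(l)}$, and let $H=\sum_{p<k<q}G_kw_kr_{\pi(k)}$. Suppose $x$ is put at position $p$ and $x'$ at position $q$. Given that $p$ is reached, positions $p,\dots,q$ contribute
$$F(x,x')=w_pr_x+g_x(H+G_qw_qr_{x'}).$$
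Exchanging $j$ and $z$ changes no other contribution, and $p$ is reached with positive probability. Define
$$\alpha=w_p-G_qw_qg_z>0,\qquad \beta=H+G_qw_qr_z\ge0,\qquad \psi(\theta)=r_j-r_z+\theta(g_j-g_z).$$
Expanding gives
$$F(j,z)-F(z,j)=\alpha\,\psi(\beta/\alpha),\qquad \psi(0)>0,\qquad \psi(c\lambda)=e_j.$$
Since $r_z+c\lambda g_z=c$, we have $\beta-c\lambda\alpha=H+cG_qw_q-c\lambda w_p$. Substitute $r_i=e_i+c-c\lambda g_i$ in $H$, and use $G_{p+1}=1$ and $G_kg_{\pi(k)}=G_{k+1}$. This gives
$$\beta-c\lambda\alpha=\sum_{p<k<q}G_kw_ke_{\pi(k)}+c\sum_{p<k\le q}G_kw_{k-1}(\lambda_{k-1}-\lambda_m). \tag{11}$$

In case (A), every term of (11) is nonpositive, so $\beta/\alpha\in[0,c\lambda]$. The affine function $\psi$ is positive at both ends of this interval. Hence $F(j,z)>F(z,j)$.

In case (B), every term of (11) is nonnegative, so $\beta/\alpha\ge c\lambda$. Since $\psi(0)>0>\psi(c\lambda)$, we get $\psi(\beta/\alpha)<0$. Hence $F(z,j)>F(j,z)$.

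In either case the exchange strictly improves $\pi$, a contradiction. ∎

## B. Proof of Theorem 2

**Tie-breaking.** Using the original labels, perturb the input to
$$r_i^\varepsilon=r_i+\varepsilon^{2i},\qquad g_i^\varepsilon=(1-2\varepsilon)g_i+\varepsilon.$$
For $i\ne j$, the comparison at position $m$ is the sign of
$$r_i^\varepsilon(1-\lambda_mg_j^\varepsilon)-r_j^\varepsilon(1-\lambda_mg_i^\varepsilon).$$
This polynomial in $\varepsilon$ is nonzero, because its two products have degrees in $\{2i,2i+1\}$ and $\{2j,2j+1\}$. It has at most eight terms, so its sign for small $\varepsilon>0$ is found in $O(1)$ operations. We define $\succ_m$ by these signs, and evaluate (5) on the unperturbed input.

For all small $\varepsilon$, the perturbed input is generic and has exactly these orders. So (4) holds, with "heavier" meaning $\succ_K$. Some fixed shortlist $\sigma$ is optimal along a sequence $\varepsilon\downarrow0$. It obeys the splitting rule by Theorem 1, and it is optimal for the original input by continuity. From now on we use the labels of Section 3.1.

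**Lemma 1 (Pools split).** *Let $U=U(a,p,b,q)\ne\emptyset$ and $z=\min U$. For $p<m<q$,*
$$U(a,p,z,m)=U\cap\mathrm{Pre}(z,m),\qquad U(z,m,b,q)=U\cap\mathrm{Post}(z,m),$$
*and these two sets partition $U\setminus\{z\}$. If $q=K+1$, then $U(a,p,z,K+1)=U\setminus\{z\}$.*

*Proof.* For the displayed identities, it suffices to show that $\mathrm{Pre}(z,m)\subseteq\mathrm{Pre}(b,q)$ and $\mathrm{Post}(z,m)\subseteq\mathrm{Post}(a,p)$. Each is trivial when the bounding arm is the dummy.

If $j\in\mathrm{Pre}(z,m)$, then $j>z>b$, and (4) gives $j\succ_qz\succ_qb$. If $j\in\mathrm{Post}(z,m)$, then $j>z>a$, and the contrapositive of (4) gives $a\succ_pz\succ_pj$. The other claims follow from $z=\min U$ and $\mathrm{Pre}(b,K+1)=\{j:j>b\}$. ∎

**Validity.** Pools shrink strictly, so the recursion terminates. Induction with Lemma 1 shows that each feasible state yields a filling of its positions by distinct arms of its pool, and that the filling uses the whole pool if $q\le K$. The product in (5) is therefore the probability of passing the left block. Hence $W$ is the reward of the filling, given that its first position is reached.

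**Optimality.** Say that a state *fits* $\sigma$ if its pool consists of the arms $\sigma(p+1),\dots,\sigma(q-1)$, possibly together with some unselected arms when $q=K+1$. The initial state fits. We show by induction on the pool size that a fitting state is feasible and has value at least that of the corresponding block of $\sigma$.

The base cases are immediate. If $z=\min U$ is unselected, then $q=K+1$, and discarding $z$ gives a fitting state. Otherwise $z=\sigma(m)$ with $p<m<q$. By the splitting rule and Lemma 1, both substates in (5) fit. Since (5) is nondecreasing in their values, the claim follows. Thus $W(0,0,0,K+1)\ge R(\sigma)$.

**Complexity.** Sorting takes $O(KL\log L)$ operations. There are $O(L^2K^2)$ states. Each needs $O(L)$ operations to find its pool and store the product of $g$ over it, and $O(K)$ more to compare its options. Each value is a sum of at most $K$ products of input numbers, so rational inputs also give polynomial bit complexity. ∎

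## C. Auxiliary Lemmas

Draw an i.i.d. sequence of outcomes for each arm in advance, and let the arm's $n$th observation reveal the $n$th entry. This does not change the law of the interaction, since whether an arm is reached is independent of its own outcome in that round.

Fix an arm and drop its index. Let $A(n)$, $B(n)$ and $M(n)$ be its counts after $n$ observations, and put
$$D(n)=\max\{|A(n)-nr|,\,|B(n)-nf|\},\qquad d(n)=D(n)/n.$$
Then $|M(n)-hn|\le2D(n)$. The increments of $M$ have mean $h$ and lie in $[1/K,2]$. Wald's identity therefore gives, for $\ell>0$,
$$h\,\mathbb E\,\#\{n\ge0:M(n)<\ell\}\le\ell+2. \tag{12}$$

For $x>0$, the function $\phi_x(y)=\Lambda(xy^2)/y$ decreases on $y>0$. Indeed, with $v=e+xy^2$,
$$y^2\phi_x'(y)=2-2e/v-\log v\le-\log2.$$
In particular, $2^{-j}\ell_j(t)=40\,\phi_{t/L}(2^{-j})$ increases with $j$. We write $\phi=\phi_{T/L}$.

**Lemma 2 (Linear boundary).** *Let $Z(n)$ be one of the four walks $\pm(A(n)-nr)$, $\pm(B(n)-nf)$. For $y,k>0$,*
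$$\mathbb P\big(\exists n:Z(n)\ge yhn+k\big)\le(1+y)^{-k}.$$
*The same bound holds for $D(n)$ with an extra factor $4$.*

*Proof.* Let $\theta=\log(1+y)$. Since $r,f\le h$,
$$\log\mathbb Ee^{\theta Z(1)}\le h(e^\theta-1-\theta)\le\theta yh.$$
The last step is the inequality $y\le(1+y)\log(1+y)$. Thus $e^{\theta(Z(n)-yhn)}$ is a nonnegative supermartingale starting at $1$, and the maximal inequality applies. ∎

We next bound the failure of optimism. For $n$ with $M(n)\ge\ell_0(t)$, let $j(n,t)$ be the level the arm would have in round $t$ after $n$ observations. Define
$$\xi(t)=\sup_{n:\,M(n)\ge\ell_0(t)}\frac{\big(D(n)-2^{-j(n,t)}M(n)\big)^+}{hn}.$$

**Lemma 3 (Failure of optimism).** *For every $\delta>0$, we have $\sum_{t\ge1}\mathbb E(\xi(t)-\delta)^+\le23L/\delta$.*

*Proof.* Fix $t$, and write $x=t/L$ and $\ell_j=\ell_j(t)$. Let
$$\mathcal E_j=\{\exists n:D(n)\ge2^{-j}(hn+\ell_j)/4\}.$$
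Lemma 2 and the inequality $\log(1+u/4)\ge u/5$ for $u\in[0,1]$ give
$$\mathbb P(\mathcal E_j)\le4\exp(-4^{-j}\ell_j/20)=4(e+4^{-j}x)^{-2}\le4\cdot16^j/x^2.$$

Suppose $\xi(t)>y>0$. Then some $n$, with level $j$, satisfies
$$D(n)>2^{-j}M(n)+yhn\ge2^{-j}\ell_j+yhn. \tag{13}$$
Also $2M(n)\ge\ell_j+hn-2D(n)$. Together with $D(n)>2^{-j}M(n)$, this gives $4D(n)>2^{-j}(\ell_j+hn)$. So $\mathcal E_j$ occurs.

If $y\le1$, let $J$ be the least integer with $2^{-J}\le y$, so that $16^J<16/y^4$. When $j\ge J$, (13) and the monotonicity of $2^{-j}\ell_j$ imply $\mathcal E_J$. Therefore
$$\mathbb P(\xi(t)>y)\le\sum_{j=0}^J\mathbb P(\mathcal E_j)\le\frac{81}{x^2y^4}. \tag{14}$$
If $y>1$, then (13) gives $D(n)>yhn+\ell_0$. By Lemma 2, this has probability at most $4(1+y)^{-\ell_0}\le4y^{-4}2^{4-\ell_0}$. Since $\ell_0-4\ge36\Lambda(x)$, (14) holds in this case too.

Integrating (14) gives $\mathbb E(\xi(t)-\delta)^+\le27/(x^2\delta^3)$ for all $\delta>0$. Applying this at $3/\sqrt x$ gives $\mathbb E\xi(t)\le4/\sqrt x$. Hence the sum in the lemma is at most
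$$\int_0^{4L/\delta^2}4\sqrt{L/t}\,dt+\int_{4L/\delta^2}^\infty\frac{27L^2}{t^2\delta^3}\,dt\le\frac{23L}\delta.\qquad∎$$

From now on, $\sum'_t$ ranges over the optimistic rounds $t\le T$. The quantities $d_i=d_i(N_i)$ and $\eta_i$ take their values at the start of round $t$.

**Lemma 4 (Accumulated errors).** *For each arm $i$ and each $\delta\in(0,1]$,*
$$\mathbb E\sum\nolimits'_tP_i(\pi_t)(d_i-\delta h_i)^+\le\frac6\delta,$$
$$\Gamma_i(\delta):=\mathbb E\sum\nolimits'_tP_i(\pi_t)\,h_i\eta_i\mathbf 1\{\eta_i>\delta\}\le C\phi(\delta).$$

*Proof.* Let $O_i(t)$ indicate that arm $i$ is observed in round $t$. Its conditional mean given the past is $P_i(\pi_t)$, and the other factors are determined by the past. So we may replace $P_i(\pi_t)$ by $O_i(t)$. Each value of $N_i$ then contributes at most once.

For the first bound we use Kac's identity (see Spitzer, 1956). If $S_n$ is a random walk with i.i.d. integrable steps and $S_0=0$, then
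$$\sum_{n\ge1}\frac{\mathbb ES_n^+}n=\mathbb E\sup_{n\ge0}S_n.$$
Apply this to the four walks $S_n=Z(n)-\delta hn$. By Lemma 2, each supremum has mean at most $1/\log(1+\delta)$. Hence
$$\sum_{n\ge1}\mathbb E(d(n)-\delta h)^+\le\frac4{\log(1+\delta)}\le\frac6\delta.$$

For the second bound, an arm at level $j$ has $M<\ell_{j+1}(T)\le4\ell_j(T)$. By (12),
$$\Gamma_i(\delta)\le\sum_{j:\,2^{-j}>\delta}2^{-j}(4\ell_j(T)+2)\le162\sum_{j:\,2^{-j}>\delta}\phi(2^{-j}).$$
For $y\in(0,1]$ and $u\ge0$, we have $\Lambda(u/y^2)\le\Lambda(u)+2\log(1/y)\le4\Lambda(u)/\sqrt y$. Taking $y=2^j\delta$ and $u=\delta^2T/L$ gives $\phi(2^{-j})\le4\sqrt{2^j\delta}\,\phi(\delta)$. Summing this geometric series finishes the proof. ∎

**Lemma 5 (Forced rounds).** *At most $120L\,\Lambda(T/L)$ of the first $T$ rounds are forced.*

*Proof.* Let $\ell=\ell_0(T)$. Over all rounds in which it is deficient, an arm gains at most $\ell+2$ in effective count. If a deficient arm stops the cascade, or $K$ deficient arms are observed, then the deficient arms gain at least $1$ in total. This happens at most $L(\ell+2)$ times.

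In any other forced round, every deficient arm is listed and observed. All effective counts are multiples of $1/K$, so $\min_iM_i$ rises by at least $1/K$. This happens at most $K\ell+1$ times. The two bounds sum to at most $3L\ell$. ∎

## D. Proofs of the Regret Bounds

**Lemma 6 (Regret decomposition).** *Fix $\delta_0,\dots,\delta_L\in(0,1]$. In every optimistic round,*
$$\Delta(\pi_t)\le2\delta_0+4\sum_iQ_i(\pi_t)h_i\delta_i+E_t, \tag{15}$$
*where $E_t\ge0$ and*
$$\mathbb E\sum\nolimits'_tE_t\le\frac{46L}{\delta_0}+\sum_i\Big(\frac{18}{\delta_i}+\Gamma_i(\delta_i)\Big). \tag{16}$$

*Proof.* Fix a shortlist $\pi$. Let $V_m$ and $\bar V_m$ be its expected rewards when started at position $m$, under the true and optimistic parameters. Write $\bar R(\pi)=\bar V_1$. With $i=\pi(m)$,
$$\bar V_m-V_m=(\bar r_i-r_i)(w_m-\bar V_{m+1})+(f_i-\bar f_i)\bar V_{m+1}+g_i(\bar V_{m+1}-V_{m+1}).$$
The optimistic parameters are probability vectors, so $0\le\bar V_{m+1}\le w_m$. Both $\bar r_i-r_i$ and $f_i-\bar f_i$ lie in $[-(d_i-b_i)^+,\,d_i+b_i]$. Moreover $(d_i-b_i)^+\le h_i\xi_i(t)$ and $b_i\le\eta_ih_i+2d_i$. Unrolling the identity gives
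$$-\sum_iQ_i(\pi)h_i\xi_i(t)\le\bar R(\pi)-R(\pi)\le\sum_iQ_i(\pi)(3d_i+\eta_ih_i).$$
Apply the left inequality to $\pi^\star$ and the right one to $\pi_t$. Theorem 2 gives $\bar R(\pi_t)\ge\bar R(\pi^\star)$. Using (2) and $Q_i\le P_i$, we obtain (15) with
$$E_t=\sum_iP_i(\pi^\star)h_i(\xi_i(t)-\delta_0)^++\sum_iP_i(\pi_t)\big[3(d_i-\delta_ih_i)^++h_i\eta_i\mathbf 1\{\eta_i>\delta_i\}\big].$$
Now (16) follows from (2) and Lemmas 3 and 4. ∎

### D.1 Proof of Theorem 3

Each round has regret at most $1$. So by Lemma 5, the forced rounds cost at most $120L\phi(1)$.

The bound (6) is trivial for $T<L$. For $T\ge L$, set every $\delta_i$, including $\delta_0$, to $\delta=\sqrt{L/T}$. Then $\phi(1)\le\phi(\delta)=\Lambda(1)/\delta$. By (2) and Lemmas 4 and 6,
$$\mathbb E[\mathcal R(T)]\le10T\delta+CL/\delta=(10+C)\sqrt{LT}.$$

For (7), take $\delta_0=\Delta_{\min}/8$ and $\delta_i=\Delta_i/32$. If $\Delta(\pi_t)>0$, then $\Delta_i\le\Delta(\pi_t)$ for all $i\in\pi_t$. By (2), the first two terms of (15) are each at most $\Delta(\pi_t)/4$. Hence $\Delta(\pi_t)\le2E_t$ in every optimistic round.

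The first inequality of (7) now follows from (16), Lemma 4, and the bounds $1/\delta_i\le\phi(\delta_i)\le32\phi(\Delta_i)$ and $\phi(1)\le\phi(\Delta_i)$. The second follows from $\phi(\Delta_i)\le\phi(\Delta_{\min})$. ∎

### D.2 Proof of Theorem 4

**Lemma 7 (Optimal arms are observed often).** *On a regular instance, for each $i\in\pi^\star$ and each $c>0$,*
$$\mathbb E\sum_{t\ge1}O_i(t)\,\mathbf 1\{N_i\le c\Lambda(t)\}<\infty.$$

*Proof.* The rounds in $(2^k,2^{k+1}]$ contribute at most $c\Lambda(2^{k+1})+1=O(k)$. They contribute nothing unless arm $i$ was observed at most $c\Lambda(2^{k+1})$ times in the first $2^k$ rounds. We bound the probability of that event.

Let $p=P_i(\pi^\star)>0$. By (7) and Markov's inequality, $\pi^\star$ is played in at least half of the first $2^k$ rounds, except with probability $O(k2^{-k})$. In that case $\sum_{t\le2^k}P_i(\pi_t)\ge p2^{k-1}$.

The martingale sum $\sum_{t\le2^k}(O_i(t)-P_i(\pi_t))$ has variance at most $2^k$. By Chebyshev's inequality, it is below $-p2^{k-2}$ with probability $O(2^{-k})$. For large $k$ we have $p2^{k-2}>c\Lambda(2^{k+1})$. So the block contributes $O(k^22^{-k})$ in expectation, which is summable. ∎

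**Optimistic rounds.** Take $\delta_0=\Delta_{\min}/8$. Take $\delta_i=\Delta_{\min}/32$ for $i\in\pi^\star$, and $\delta_a=\min\{1,\kappa_a/(16h_a)\}$ for $a\notin\pi^\star$. When $\pi_t\ne\pi^\star$, (2) and (8) show that each of these three groups contributes at most $\Delta(\pi_t)/4$ to (15). Hence $\Delta(\pi_t)\le4E_t$.

For $i\in\pi^\star$, the event $\eta_i>\delta_i$ implies $N_i\le KM_i\le160K\delta_i^{-2}\Lambda(t)$. So $\Gamma_i(\delta_i)=O(1)$ by Lemma 7. For $a\notin\pi^\star$, Lemma 4 gives $\Gamma_a(\delta_a)\le C(1+h_a/\kappa_a)\Lambda(T)$. The other terms in (16) do not depend on $T$.

**Forced rounds.** The first arm of a forced round is deficient and is observed. By Lemma 7, the expected number of forced rounds that start with an arm of $\pi^\star$ is $O(1)$. By (12), the expected number that start with $a\notin\pi^\star$ is at most $(\ell_0(T)+2)/h_a$. Taking the better of this bound and Lemma 5 gives the minimum in (9). That minimum is at least $(L-K)/2$, so it also absorbs the terms $1$ in the bounds on $\Gamma_a$. This proves (9).

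**The bound (10).** By (2), the vector $\kappa_a=h_a\Delta_a/2$ is admissible. Next, some position of $\pi^\star$ contributes at most $1/K$ to its reward. Delete that arm, move the later arms forward, and append $a$. No remaining arm's contribution decreases, so $\Delta_a\le1/K$. Thus $1/h_a\le K\le1/\Delta_a$, and (10) follows from (9). ∎

## E. Proofs of the Lower Bounds

Here $N_i$ counts the observations of arm $i$ in $T$ rounds. We use the following standard inequality. For two instances $\nu,\nu'$ and any $[0,1]$-valued function $Z$ of the history,
$$\sum_i\mathbb E_\nu[N_i]\,\mathrm{KL}(\nu_i,\nu_i')\ge\mathrm{kl}(\mathbb E_\nu Z,\mathbb E_{\nu'}Z), \tag{17}$$
where $\mathrm{kl}$ is the binary relative entropy. By the chain rule, the left side is the divergence between the two laws of the history; this is the divergence decomposition of KK. The inequality is then Lemma 1 of Garivier et al. (2019).

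**Lemma 8 (Necessary observations).** *On a regular instance, for $a\notin\pi^\star$, every uniformly consistent policy has*
$$\liminf_{T\to\infty}\frac{\mathbb E[N_a]}{\log T}\ge\frac1{I_a}.$$
*If $\rho_a\le f_a/2$, then $1/I_a\ge\min\{r_a,f_a\}/(3\rho_a^2)$.*

*Proof.* Change arm $a$ alone so that $\pi^\star$ becomes suboptimal. Let $Z$ be the fraction of rounds in which $\pi^\star$ is played. Consistency gives $\mathbb E_\nu Z\to1$ and $\mathbb E_{\nu'}Z=o(T^{\alpha-1})$ for each $\alpha>0$. Since $\mathrm{kl}(u,v)\ge u\log(1/v)-\log2$, the right side of (17) is at least $(1-o(1))\log T$. Optimizing over the changed law proves the first claim.

For the second, the law $(r_a+u,f_a-u,g_a)$ makes $\pi^\star$ suboptimal whenever $\rho_a<u<f_a$. Bounding relative entropy by the $\chi^2$ divergence gives
$$I_a\le\frac{u^2}{r_a+u}+\frac{u^2}{f_a-u}.$$
Let $u\downarrow\rho_a$. ∎

### E.1 Proof of Theorem 5(a)

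In the base instance, every arm has law $(0.3,0.2,0.5)$. In instance $i$, arm $i$ instead has law $(0.3+u,0.2-u,0.5)$, where $u=\sqrt{L/T}/15$. By the $\chi^2$ bound, the divergence from the base law to this one is at most $14u^2$.

In instance $i$, a shortlist that does not start with $i$ has gap at least $u(w_1-w_2/2)\ge uw_1/2$. Let $Z_i$ be the fraction of rounds that start with $i$. Every arm passes with probability $1/2$, so $\sum_i\mathbb E_0N_i\le2T$. By (17), Pinsker's inequality and Jensen's inequality,
$$\frac1L\sum_i\mathbb E_iZ_i\le\frac1L+\frac1L\sum_i\sqrt{7u^2\,\mathbb E_0N_i}\le\frac1L+u\sqrt{\frac{14T}L}\le\frac34.$$
So some instance has regret at least $Tuw_1/8=(1-\tau)\sqrt{LT}/120$. ∎

### E.2 Proof of Theorem 5(b)

Let
$$\theta_m=\sum_{l=1}^{K-m}0.4^l\,\frac{w_{m+l}}{w_m}.$$
By (3) and $w_K>0$, we have $2/3>\theta_1>\dots>\theta_K=0$. Choose $\theta\in(\theta_2,\theta_1)$, or $\theta=0$ if $K=1$. Consider two types of arm:
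$$\text{I}:\ (0.4-0.1\theta,\ 0.1+0.1\theta,\ 0.5),\qquad\text{II}:\ (0.4,\ 0.2,\ 0.4).$$
Suppose all positions after $m$ hold type II. Given that $m$ is reached, using type I there in place of type II changes the reward by $0.1w_m(\theta_m-\theta)$. For $K\ge2$, this is positive at $m=1$ and negative at every $m\ge2$. By backward induction, the unique best sequence of types is I, II, …, II.

Take $L-K+1$ arms of type I and $K-1$ arms of type II. Perturb the type II arms slightly so that their success probabilities are distinct, keeping $g=0.4$. Call a shortlist *good* if it consists of one type I arm followed by the type II arms in decreasing order of $r$. For a small enough perturbation, the good shortlists are exactly the optimal ones. So all other shortlists have gap at least some $\gamma>0$. (When $K=1$, every shortlist is good.)

Let $0<\Delta\le\min\{\gamma/K,w_1/20\}$. For all but one of the type I arms, move mass $\Delta/w_1$ from $r$ to $f$. The resulting instance is regular and has $\Delta_{\min}=\Delta$. A shortlist containing $k$ modified arms has gap at least $k\Delta$. Hence
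$$\mathbb E[\mathcal R(T)]\ge\Delta\sum_{a\notin\pi^\star}\mathbb E[N_a].$$
Each of the $L-K$ modified arms has $r_a,f_a\ge0.1$ and $\rho_a\le\Delta/w_1\le f_a/2$. Lemma 8 gives $1/I_a\ge w_1^2/(30\Delta^2)$, and the bound follows.

In both parts of the theorem, every arm has $0<f_i<g_i$. So the channel described in Section 2 has $\epsilon_{0,i}=f_i/(f_i+g_i)\in(0,1/2)$. ∎

### E.3 Proof of Theorem 6

By (8) and $Q_a\ge w_KP_a$, we have $\mathbb E[\mathcal R(T)]\ge w_K\sum_a\kappa_a\mathbb E[N_a]$. Lemma 8 now gives both inequalities.

Each term $Q_a(\pi)\rho_a$ is at most $\Delta(\pi)$, and at most $K$ of these terms are nonzero. So $\rho/K$ is admissible.

Now let $\tau=0$. Define the value of a set of arms as the reward of its best ordering. We use Theorem 3 of Aggarwal et al. (2008, arXiv version), which holds for arbitrary nonnegative rewards: within any ground set of at least $j$ arms, every optimal $(j-1)$-subset is contained in an optimal $j$-subset.

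Let $S^\star$ be the set of arms in $\pi^\star$. Fix $\varepsilon\in(0,1)$, and raise each $r_a$ with $a\notin S^\star$ by $(1-\varepsilon)\rho_a$. By the definition of $\rho_a$, the set $S^\star$ is still the unique optimal $K$-subset of $S^\star\cup\{a\}$ for each such $a$.

Choose nested optimal subsets $S_1\subset\dots\subset S_K$ of $[L]$ for the raised rewards, with $|S_j|=j$. Suppose $S_K\ne S^\star$. Let $S_j$ be the first of these sets not contained in $S^\star$, and let $a$ be its one element outside $S^\star$. Then $S_j$ is also an optimal $j$-subset of $S^\star\cup\{a\}$. It therefore extends to an optimal $K$-subset of $S^\star\cup\{a\}$ that contains $a$, a contradiction.

So $S^\star$ remains optimal, and $(1-\varepsilon)\rho$ is admissible. Letting $\varepsilon\downarrow0$ in (8) shows that $\rho$ is admissible. ∎
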